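# Matching approximation and NP-hardness bounds for the flow time of equal-length jobs with processing set restrictions on uniform parallel batch machines

Claude

*Autonomous unpublished manuscript*

**Abstract**: Jobs of a common length $p$, each with a release time and an arbitrary set of eligible machines, are to be scheduled on uniform parallel batch machines with non-identical capacities. Makespan can be minimized in polynomial time, and Li asked for algorithms for other objectives. Assuming $\mathrm{P}\ne\mathrm{NP}$, we determine the best constant approximation ratios for total and maximum flow time, with or without weights. If release times and processing times are integers and the latter are at most $\tau$, the ratios are $\frac32-\frac1{2\tau}$ and $2-\frac1\tau$. For arbitrary rational data they are $\frac32$ and $2$. The lower bounds follow from one gap theorem, valid for every fixed integer $p\ge2$ on unit-speed machines of any fixed common capacity. It is NP-hard to distinguish instances in which no job has to wait from instances in which every schedule has maximum waiting time at least $p-1$ and average waiting time at least $\frac{p-1}{2}-\varepsilon$.

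## 1. Introduction

An instance of our problem has jobs $\mathcal J=\{1,\dots,n\}$ and machines $\mathcal M=\{M_1,\dots,M_m\}$. All jobs have *length* $p>0$. Job $j$ has a *release time* $r_j\ge0$, a *due date* $d_j$, a *weight* $w_j\ge0$ and a non-empty *processing set* $\mathcal M_j\subseteq\mathcal M$. Machine $M_i$ has *speed* $v_i$ and *capacity* $K_i\le n$. It runs one *batch* of at most $K_i$ jobs at a time, without interruption, and each batch takes *processing time* $\tau_i=p/v_i$. A schedule places each job $j$ in a batch that starts at a time $S_j\ge r_j$ on a machine of $\mathcal M_j$.

Let $C_j$ be the completion time of job $j$. Its *waiting time* is $S_j-r_j$, its *flow time* is $F_j=C_j-r_j$, and its *tardiness* is $T_j=\max\{C_j-d_j,0\}$. Put $U_j=1$ if $T_j>0$ and $U_j=0$ otherwise. In three-field notation [2], the problem is

$$Q\mid r_j,p_j=p,d_j,\mathcal M_j,p\text{-batch},K_i\mid\gamma ,$$

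where $\gamma$ is $\sum f_j(T_j)$ or $\max f_j(T_j)$ for non-negative, non-decreasing functions $f_j$. Taking $d_j=r_j$ gives the flow time objectives. Data are rational, and we choose the time unit so that all $r_j$ and $\tau_i$ are integers. Let $\tau=\max_i\tau_i$.

Li [1] solved both classes of objectives when release times are equal, and makespan when they are not. His algorithms lay out empty batches in advance and then match the jobs to them. He left open the other objectives under unequal release times.

We show that, for total and maximum flow time, laying out the batches in advance gives the best constant ratio attainable in polynomial time, unless $\mathrm{P}=\mathrm{NP}$. The guarantees are as follows.

| Objective | Guarantee |
|---|---|
| $\sum F_j$, $\sum w_jF_j$ | ratio $\frac32-\frac1{2\tau}$ |
| $F_{\max}$, $\max w_jF_j$ | ratio $2-\frac1\tau$ |
| $\sum C_j$, $\sum T_j$ | additive error $\frac{\tau-1}{2}\,n$ |
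| $T_{\max}$ | additive error $\tau-1$ |

For each fixed $\tau\ge2$, none of these four constants can be lowered unless $\mathrm{P}=\mathrm{NP}$. This holds even with unit weights, unit speeds and any fixed common capacity, including capacity one. The processing sets in the hard instances have bounded size but no special structure.

The lower bound is the main contribution, and its idea is the following. A machine that never idles starts all its jobs in one residue class modulo $p$, which we call its *phase*. We keep the machines fully loaded, so that every change of phase leaves a permanent backlog. A good schedule must therefore hold most phases fixed for a long time. Meanwhile the instance runs through every possible guess of the phases in each small group of machines. A correct guess forces a backlog in that group, unless the phases are correlated with an encoded solution of an NP-hard problem. Each guess lasts only briefly, but at full load the backlog it causes never clears.

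Section 2 discusses earlier work. Section 3 gives the algorithms, which run in $O(m^2n^4\log(mn))$ time for min-sum objectives and $O(mn^3\log(mn))$ time for min-max objectives. Section 4 proves the gap theorem (Theorem 2) and derives the lower bounds (Theorem 3). Section 5 lists remaining questions.

## 2. Literature Review

Leung and Li [3] survey scheduling with processing set restrictions. For equal lengths and unit capacities, Brucker, Jurisch and Krämer [4] solved weighted tardiness problems with equal release times, and also with unit processing times and integer release times. C.-L. Li [5] treated general costs with equal release times. Lee, Leung and Pinedo [6] minimized makespan with unequal release times. The algorithms in [1] carry [5, 6] over to batch machines.

The closest work on a min-sum objective is that of Hong, Lee and Pinedo [7] on $P\mid r_j,p_j=p,\mathcal M_j\mid\sum C_j$. They gave a polynomial algorithm for fixed $m$ and approximation algorithms for general $m$. Without processing sets, Condotta, Knust and Shakhlevich [8] minimized maximum lateness on identical batch machines in polynomial time. Li et al. [9] gave a best possible ratio of 2 for makespan when jobs have different sizes. In our model all sizes are one.

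When $p$ is part of the input, NP-hardness of exact optimization already follows from graph coloring. With unit speeds and capacities, a schedule without waiting is a list coloring of a unit interval graph. Deciding whether one exists is NP-complete by Marx [10], and remains so for inclusive processing sets by Bonomo, Faenza and Oriolo [11]. This translation separates total waiting time zero from total waiting time at least one. We need to separate zero from nearly $n(p-1)/2$.

For arbitrary lengths on unrelated machines, Bansal and Kulkarni [12] gave an $O(\log n)$-approximation for maximum flow time. Bansal, Rohwedder and Svensson [13] improved the integrality gap. The lower bound recorded in [13] is $3/2$, inherited from makespan [14], and a recent preprint [15] reports a barrier at 2 for makespan on general unrelated machines. Lower bounds for makespan cannot apply to our model, where makespan is solvable in polynomial time.

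We borrow several ideas. Rounding to a shifted grid is a standard device, and our matching step follows [1, 6]. Prolonging a backlog by a stream of jobs is familiar from flow time lower bounds, such as that of Kellerer, Tautenhahn and Woeginger [16]. Lemma 3 uses the long code [17], decoding by squared projections as in Håstad [18], and the view of Label Cover as a robust test found in Dinur and Harsha [19].

## 3. Upper bounds

Running times count arithmetic operations and evaluations of the $f_j$. Since the $r_j$ and $\tau_i$ are integers, rounding all start times down preserves feasibility and delays no job. Throughout the paper we may therefore assume that start times are integers.

For $\alpha\in[0,1)$, define the *grid* of $M_i$ by

$$\Lambda_i(\alpha)=\{\lfloor\alpha\tau_i\rfloor+k\tau_i : k=0,1,2,\dots\}.$$

An *$\alpha$-schedule* is a schedule in which every batch starts on the grid of its machine.

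**Lemma 1.** *Every schedule can be turned into an $\alpha$-schedule by delaying each batch on $M_i$ by at most $\tau_i-1$. If $\alpha$ is uniform in $[0,1)$, the expected delay of such a batch is $(\tau_i-1)/2$.*

*Proof.* Move a batch starting at $s$ to the first point of $\Lambda_i(\alpha)$ that is at least $s$. This map is non-decreasing and commutes with adding $\tau_i$, so the batches remain disjoint. The delay is $(\lfloor\alpha\tau_i\rfloor-s)\bmod\tau_i$. For uniform $\alpha$, it is uniform on $\{0,\dots,\tau_i-1\}$. □

The following procedure optimizes over a given grid.

**GridSchedule($\alpha$):**

Step 1. For each job $j$ and each $M_i\in\mathcal M_j$, select the first $\lceil n/K_i\rceil$ points of $\Lambda_i(\alpha)$ that are at least $r_j$. At each point selected for at least one job, open an empty batch on $M_i$ with $K_i$ positions.

Step 2. Join $j$ to all positions at the points selected for $j$. An edge to a position at time $s$ on $M_i$ costs $f_j(\max\{s+\tau_i-d_j,0\})$.

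Step 3. Among matchings that cover all jobs, return one minimizing the total cost or the largest cost, according to the objective.

Let $\Omega=\{0\}\cup\{(r_j\bmod\tau_i)/\tau_i : 1\le j\le n,\ 1\le i\le m\}$.

**Lemma 2.** *GridSchedule($\alpha$) finds a best $\alpha$-schedule in $O(mn^3\log(mn))$ time. The least value it returns over $\alpha\in[0,1)$ is attained at some $\alpha\in\Omega$.*

*Proof.* Job $j$ is joined to between $n$ and $2n$ positions on each eligible machine. If an $\alpha$-schedule places $j$ later than all these positions on its machine, one of them is free. Moving $j$ there does not increase its cost. Hence some best $\alpha$-schedule corresponds to a matching in the graph.

The graph has $O(mn^2)$ edges. For a min-sum objective, $n$ shortest augmenting path computations suffice [20]. For a min-max objective, use binary search on the edge costs, with at most $n$ augmentations per trial. Both methods meet the time bound.

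For the second claim, let $\alpha'$ be the largest element of $\Omega$ not exceeding $\alpha$. In an $\alpha$-schedule, move all batches of $M_i$ earlier by $\lfloor\alpha\tau_i\rfloor-\lfloor\alpha'\tau_i\rfloor$. If this violated a release time $r_j$, we would have

$$\lfloor\alpha'\tau_i\rfloor<r_j\bmod\tau_i\le\lfloor\alpha\tau_i\rfloor .$$

Then $\Omega$ would contain a point of $(\alpha',\alpha]$, a contradiction. So we obtain an $\alpha'$-schedule of no greater cost. □

Now assume that $f_j(t+h)\le f_j(t)+w_jh$ for all $t,h\ge0$. Fix an optimal schedule, of value $OPT$. Let it run job $j$ on $M_{i(j)}$ with flow time $F_j^*$.

For a min-sum objective, run GridSchedule for every $\alpha\in\Omega$ and keep the best result. By Lemmas 1 and 2, its cost is at most

$$OPT+\tfrac12\sum_j w_j(\tau_{i(j)}-1).$$

For a min-max objective, run GridSchedule(0). The result is at least as good as a schedule in which each job $j$ costs at most $w_j(\tau_{i(j)}-1)$ more than in the optimum. Finally, $F_j^*\ge\tau_{i(j)}$ gives $\tau_{i(j)}-1\le(1-1/\tau)F_j^*$. This proves:

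**Theorem 1.** *Suppose that $f_j(t+h)\le f_j(t)+w_jh$ for all $j$ and all $t,h\ge0$.*

*(a) In $O(m^2n^4\log(mn))$ time one can minimize $\sum f_j(T_j)$ up to additive error $\frac{\tau-1}2\sum w_j$. For $\sum w_jF_j$, the approximation ratio is at most $\frac32-\frac1{2\tau}$.*

*(b) In $O(mn^3\log(mn))$ time one can minimize $\max f_j(T_j)$ up to additive error $(\tau-1)\max w_j$. For $\max w_jF_j$, the approximation ratio is at most $2-\frac1\tau$.*

The operation counts do not depend on $\tau$. Thus ratios $3/2$ and $2$ are achieved in polynomial time for all rational data.

## 4. Lower bounds

In this section all speeds are one and $p\ge2$ is a fixed integer, so $\tau=p$. We write $\mathbb Z_p$ for the residues modulo $p$, which need not be prime.

First, we prove hardness of a problem that concerns phases alone. A *pattern system* consists of a set $\mathcal M$ of $m$ machines and $\ell$ partitions of $\mathcal M$ into *groups* of size $g$, where $p$ divides $g$. Each group $G$ of each partition carries a non-empty set $\Psi_G$ of maps $G\to\mathbb Z_p$, called *patterns*. Every pattern takes each value exactly $g/p$ times.

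For any map $\phi:G\to\mathbb Z_p$ and any $c\in\mathbb Z_p$, define

$$\kappa_c(G,\phi)=\min_{\psi\in\Psi_G,\ s\in\mathbb Z_p}\bigl|\phi^{-1}(c)\cap\psi^{-1}(s)\bigr|,\qquad \kappa(G,\phi)=\sum_{c}\kappa_c(G,\phi).$$

Fixing one pair $\psi,s$ shows that $\kappa(G,\phi)\le g/p$. Near equality means that $\phi$ is almost independent of every pattern.

We reduce from *Label Cover*. An instance has a simple bipartite graph $(X,Y,E)$, label sets $A$ and $B$, and a map $\pi_e:A\to B$ for each edge $e$. A labeling $\lambda$ gives labels from $A$ to $X$ and from $B$ to $Y$. It satisfies $e=xy$ if $\pi_e(\lambda(x))=\lambda(y)$. The *value* of the instance is the largest fraction of edges satisfied by a labeling. We use the following standard consequence of the PCP theorem [21] and parallel repetition [22], applied to the regular formulas of [23].

**Fact.** *For every $\delta>0$ there are constants $\Delta,D,|A|,|B|$ for which it is NP-hard to distinguish value 1 from value at most $\delta$, on instances with all degrees in $X$ equal to $\Delta$ and all degrees in $Y$ equal to $D$.*

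We may also assume that $\Delta\ge|A|/\delta^2$. To arrange this, replace every vertex of $Y$ by the same constant number of copies, with the same neighbors and maps. This multiplies $\Delta$ and preserves $D$, $A$ and $B$. It preserves the value too, because once $X$ is labeled, all copies of a vertex have the same best label.

**Lemma 3.** *For every $\eta>0$ there are constants $g$ and $\ell$, depending on $p$ and $\eta$, for which it is NP-hard to distinguish the following two kinds of pattern systems.*

*(Yes) There is a map $\theta:\mathcal M\to\mathbb Z_p$ with $\theta|_G\in\Psi_G$ for every group $G$ of every partition.*

*(No) For every map $\theta:\mathcal M\to\mathbb Z_p$, one of the partitions, $\mathcal P$, satisfies*

$$\sum_{G\in\mathcal P}\kappa(G,\theta|_G)\ge(1-\eta)\frac mp .$$

*Proof.* Take a Label Cover instance as above with $\delta=\eta^2/(2p^3)$.

*Construction.* The machines are the triples $(y,h,z)$ with $y\in Y$, $h\in\mathbb Z_D$ and $z\in\mathbb Z_p^B$. The $p^{|B|}$ machines with given $y$ and $h$ form the *cell* $(y,h)$.

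At each $y$, number the incident edges bijectively by $\nu(e)\in\mathbb Z_D$. Greedily choose a coloring $\chi:Y\to\{1,\dots,\Delta D\}$ in which distinct vertices with a common neighbor have different colors. For $\sigma\in\mathbb Z_D^{\Delta D}$, assign to the edge $e=xy$ the cell

$$\Gamma_\sigma(e)=\bigl(y,\ \nu(e)+\sigma_{\chi(y)}\bigr).$$

For each $\sigma$, this is a bijection from edges to cells. Let $G_{\sigma,x}$ be the union of the cells assigned to the edges at $x$. The groups $G_{\sigma,x}$, $x\in X$, form a partition $\mathcal P_\sigma$. Thus $g=\Delta p^{|B|}$, $\ell=D^{\Delta D}$ and $m=g|X|$.

The group $G_{\sigma,x}$ has one pattern for each $a\in A$, namely

$$\psi_a(y,h,z)=z_{\pi_{xy}(a)} .$$

This map takes all values equally often on each cell of the group. The construction takes polynomial time.

*Value 1.* If $\lambda$ satisfies every edge, put $\theta(y,h,z)=z_{\lambda(y)}$. Its restriction to $G_{\sigma,x}$ is $\psi_{\lambda(x)}$, so (Yes) holds.

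*Value at most $\delta$.* Fix any $\theta$. For a cell $\Gamma$, a label $b\in B$ and $c,s\in\mathbb Z_p$, put

$$\beta_\Gamma(b,c,s)=\Pr[\theta=c\mid z_b=s]-\Pr[\theta=c],\qquad \omega_\Gamma(b)=\frac1p\sum_{c,s}\beta_\Gamma(b,c,s)^2 .$$

The probabilities refer to a uniformly random machine of $\Gamma$.

The function $z\mapsto\beta_\Gamma(b,c,z_b)$ is the orthogonal projection of the indicator of $\theta=c$ onto the space of mean-zero functions of $z_b$. These spaces are orthogonal for different $b$. Bessel's inequality gives $\sum_b\frac1p\sum_s\beta_\Gamma(b,c,s)^2\le\Pr[\theta=c]$. Summing over $c$, we obtain

$$\sum_{b\in B}\omega_\Gamma(b)\le1. \tag{1}$$

Let $\bar\omega_y(b)$ be the average of $\omega_{(y,h)}(b)$ over $h\in\mathbb Z_D$. Define

$$Z_{x,a}(\sigma)=\frac1\Delta\sum_{e\ni x}\omega_{\Gamma_\sigma(e)}(\pi_e(a)),\qquad \mu_{x,a}=\frac1\Delta\sum_{y:\,xy\in E}\bar\omega_y(\pi_{xy}(a)).$$

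By (1), we can label each $y$ at random so that label $b$ has probability at least $\bar\omega_y(b)$. Label each $x$ by an $a$ maximizing $\mu_{x,a}$. The expected fraction of satisfied edges is at least the average of these maxima. Hence

$$\frac1{|X|}\sum_x\max_a\mu_{x,a}\le\delta. \tag{2}$$

Now choose $\sigma$ uniformly. The neighbors of $x$ have distinct colors, so $Z_{x,a}(\sigma)$ is an average of $\Delta$ independent variables in $[0,1]$. Its mean is $\mu_{x,a}$ and its variance is at most $1/\Delta$. Therefore

$$\mathbb E\max_a|Z_{x,a}-\mu_{x,a}|\le\Bigl(\sum_a\operatorname{Var}Z_{x,a}\Bigr)^{1/2}\le\sqrt{|A|/\Delta}\le\delta .$$

Together with (2), this lets us fix a $\sigma$ for which the numbers $Z_x=\max_aZ_{x,a}(\sigma)$ have average at most $2\delta$.

Let $G=G_{\sigma,x}$ and $\phi=\theta|_G$. Counting cell by cell gives

$$\bigl|\phi^{-1}(c)\cap\psi_a^{-1}(s)\bigr|=\frac{|\phi^{-1}(c)|}{p}+\frac gp\cdot\frac1\Delta\sum_{e\ni x}\beta_{\Gamma_\sigma(e)}(\pi_e(a),c,s).$$

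We have $\beta_\Gamma(b,c,s)^2\le p\,\omega_\Gamma(b)$. By the Cauchy–Schwarz inequality, the last average has absolute value at most $\sqrt{pZ_x}$. Minimizing over $a,s$ and summing over $c$ yields

$$\kappa(G,\phi)\ge\frac gp\Bigl(1-\sqrt{p^3Z_x}\Bigr).$$

Sum over $x$ and use concavity of the square root. The total is at least $\frac mp\bigl(1-\sqrt{2p^3\delta}\bigr)=(1-\eta)\frac mp$. So (No) holds, with $\mathcal P=\mathcal P_\sigma$. □

Next, we turn a pattern system into a scheduling instance on the same machines, all of capacity one. Let $\eta\le1/4$ be the reciprocal of an integer, and put

$$L=2p^g\ell,\qquad R=pg/\eta,\qquad N=R/\eta,\qquad H=NLp .$$

**BuildInstance:**

Step 1. Divide the times $0,\dots,H-1$ into *periods* $I_k=\{kp,\dots,kp+p-1\}$, for $0\le k<NL$. Group the periods into $N$ *rounds* of $L$ consecutive periods, numbered from 0. Divide each round into $\ell$ *stages* of $2p^g$ consecutive periods, one stage for each partition. Divide each stage into $p^g$ *tests* of two consecutive periods.

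Step 2. For each stage and each group $G$ of its partition, assign the $p^g$ maps $\phi:G\to\mathbb Z_p$ bijectively to the tests of the stage.

Step 3. At each time in the test assigned to $(G,\phi)$, release the following jobs:

- for every $c\in\mathbb Z_p$, exactly $\kappa_c(G,\phi)$ jobs with processing set $\phi^{-1}(c)$;
- a further $g/p-\kappa(G,\phi)$ jobs with processing set $G$.

No job has an empty processing set, since $\kappa_c(G,\phi)\le|\phi^{-1}(c)|$. At each time in a stage, exactly $g/p$ jobs are released for each group of that stage, and they must run within that group. Thus $m/p$ jobs are released at each of the times $0,\dots,H-1$, and $n=NLm$.

**Lemma 4.** *In case (Yes), there is a schedule in which no job waits.*

*Proof.* Let $\theta$ be as in (Yes). Each machine $M$ will start jobs only at times congruent to $\theta(M)$ modulo $p$, so its jobs will not overlap.

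Consider a time $t$ in the test assigned to $(G,\phi)$. Since $\theta|_G$ is a pattern, exactly $g/p$ machines of $G$ have $\theta(M)\equiv t$. For each $c$, at least $\kappa_c(G,\phi)$ of them lie in $\phi^{-1}(c)$. The sets $\phi^{-1}(c)$ are disjoint, so the jobs of the first kind can start at once on distinct machines. The jobs of the second kind take the remaining ones. □

**Lemma 5.** *In case (No), every schedule has maximum waiting time at least $p-1$ and average waiting time at least $(1-3\eta)(p-1)/2$.*

*Proof.* Fix a schedule with integer start times. Say that job $j$ is *waiting at $t$* if $r_j\le t<S_j$. Let $q(t)$ count these jobs, and put $W_k=\sum_{t\in I_k}q(t)$. The total waiting time is $\sum_{t\ge0}q(t)$.

*The backlog never decreases.* Let $0\le t$ and $t+p<H$. At times $t+1,\dots,t+p$, exactly $m$ jobs are released and each machine starts at most one. Let $u(t)$ count the machines that start none. Then $q(t+p)-q(t)=u(t)$, so

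$$W_{k+1}-W_k=\sum_{t\in I_k}u(t)\ge0\qquad(0\le k\le NL-2). \tag{3}$$

The same argument applies to one group during its stage. Define $q^G(t)$ and $W_k^G$ by counting only jobs that the schedule runs on machines of $G$, including any left over from earlier stages. At any $p$ consecutive times in the stage of $G$, exactly $g$ such jobs are released and at most $g$ start. Hence

$$W^G_{k+1}\ge W^G_k\quad\text{if $I_k$ and $I_{k+1}$ both lie in that stage.} \tag{4}$$

We will show that some job waits at least $p-1$, and that

$$W_{RL}\ge(1-2\eta)\,m\,\frac{p-1}2. \tag{5}$$

This suffices. By (3), the total waiting time is at least $(N-R)L\,W_{RL}$. Dividing by $n=NLm$ gives an average of at least $(1-\eta)(1-2\eta)(p-1)/2$, which is at least the claimed bound.

If $W_{RL}\ge pm$, then (5) holds and $q(t)\ge m$ for some $t$. If every job waited at most $p-2$, we would have $q(t)\le(p-2)m/p<m$. So both claims hold in this case. Assume from now on that $W_{RL}<pm$.

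*A round with almost constant phases.* Since $W_0\ge0$, there is a round $\rho<R$ with

$$W_{(\rho+1)L}-W_{\rho L}<\frac{pm}R=\frac{\eta m}g . \tag{6}$$

Call a machine *steady* if all its start times in round $\rho$ are congruent modulo $p$. A machine that is not steady has two consecutive starts $s<s'$ in the round with $s'-s>p$, so it is counted by $u(s)$. By (3) and (6), fewer than $\eta m/g$ machines are not steady.

For a steady machine $M$ that starts a job in this round, let $\theta(M)$ be the residue of its start times there. Define $\theta$ arbitrarily on all other machines. Let $\mathcal P$ be the partition that (No) provides for $\theta$. Let $\mathcal P'\subseteq\mathcal P$ consist of the groups whose machines are all steady. Fewer than $\eta m/g$ groups are discarded, and each has $\kappa\le g/p$. Hence

$$\sum_{G\in\mathcal P'}\kappa(G,\theta|_G)\ge(1-2\eta)\frac mp>0. \tag{7}$$

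*The correct guess creates a backlog.* Consider the stage of $\mathcal P$ in round $\rho$, and fix $G\in\mathcal P'$. One test of this stage is assigned to $\phi=\theta|_G$. Let $I_k$ be the second period of that test.

Fix $c\in\mathbb Z_p$ and $t\in I_k$, and put $h=(t-c)\bmod p$. The $h$ times $t-h+1,\dots,t$ lie in the test, and none is congruent to $c$. No machine of $\phi^{-1}(c)$ starts a job at any of them. So the $h\,\kappa_c(G,\phi)$ jobs of the first kind released at these times for $\phi^{-1}(c)$ are all waiting at $t$.

As $t$ runs through $I_k$, the number $h$ takes each value $0,\dots,p-1$ once. Summing over $t$ and $c$ gives

$$W_k^G\ge\frac{p(p-1)}2\,\kappa(G,\theta|_G). \tag{8}$$

By (7), some $G\in\mathcal P'$ and some $c$ have $\kappa_c(G,\theta|_G)\ge1$. Taking $h=p-1$ for this pair gives a job released at $t-p+2$ and started no earlier than $t+1$. This job waits at least $p-1$.

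The period $I_k$ in (8) depends on $G$. However, by (4), inequality (8) remains true for the last period $I_{k^*}$ of the stage, simultaneously for all $G\in\mathcal P'$. The groups are disjoint, so (7) gives

$$W_{k^*}\ge\sum_{G\in\mathcal P'}W^G_{k^*}\ge(1-2\eta)\,m\,\frac{p-1}2 .$$

Since $k^*<RL$, inequality (5) follows from (3). □

Finally, we pass from capacity one to any common capacity.

**Lemma 6.** *Replace each job of the constructed instance by $K$ identical copies, and give every machine capacity $K$. Then Lemmas 4 and 5 remain true.*

*Proof.* For Lemma 4, run the copies of each job as one batch.

For Lemma 5, take a schedule of the new instance. Join each original job to each batch with weight $1/K$ times the number of its copies in that batch. The weights sum to one at every job and to at most one at every batch. By integrality of the bipartite matching polytope, these weights are a convex combination of matchings that cover all jobs and use only edges of positive weight.

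Each such matching is a schedule of the original instance, with maximum waiting time no larger than in the given schedule. At least one of them also has no larger average waiting time. Apply Lemma 5 to it. □

Given $\varepsilon>0$, choose $\eta\le\min\{1/4,\varepsilon/(2p)\}$ with $1/\eta$ an integer. Then $g$, $\ell$ and $H$ depend only on $p$ and $\varepsilon$, so the whole reduction takes polynomial time. Lemmas 3–6 give our main result.

**Theorem 2.** *Fix integers $p\ge2$ and $K\ge1$, and fix $\varepsilon>0$. For jobs of length $p$ with integer release times and processing sets, on unit-speed machines of capacity $K$, it is NP-hard to distinguish the following cases.*

*(Yes) Some schedule starts every job at its release time.*

*(No) Every schedule has maximum waiting time at least $p-1$ and average waiting time at least $\frac{p-1}2-\varepsilon$.*

*This holds even if the release times and the sizes of the processing sets are bounded by constants depending only on $p$ and $\varepsilon$.*

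In these instances, set $d_j=r_j+p$. Then $T_j$ is the waiting time of $j$, $F_j=p+T_j$ and $C_j=r_j+p+T_j$. The optimal values in the two cases are as follows.

| Objective | Case (Yes) | Case (No), at least |
|---|---|---|
| $\sum F_j$ | $np$ | $n\left(\frac{3p-1}2-\varepsilon\right)$ |
| $F_{\max}$ | $p$ | $2p-1$ |
| $\sum C_j$ | $\sum(r_j+p)$ | $\sum(r_j+p)+n\left(\frac{p-1}2-\varepsilon\right)$ |
| $\sum T_j$ | $0$ | $n\left(\frac{p-1}2-\varepsilon\right)$ |
| $T_{\max}$ | $0$ | $p-1$ |
| $\sum U_j$ | $0$ | $1$ |

Moreover, $\sum(r_j+p)\le n(H+p)$. Taking $\varepsilon=1/4$ therefore gives a constant multiplicative gap for $\sum C_j$. We conclude:

**Theorem 3.** *Assume $\mathrm{P}\ne\mathrm{NP}$, and fix integers $p\ge2$ and $K\ge1$. The following hold for $P\mid r_j,p_j=p,d_j,\mathcal M_j,p\text{-batch},K_i=K\mid\gamma$ with integer release times.*

*(a) No polynomial time algorithm has a constant ratio below $\frac32-\frac1{2p}$ for $\sum F_j$, or below $2-\frac1p$ for $F_{\max}$.*

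*(b) No polynomial time algorithm has additive error at most $cn$ for $\sum C_j$ or $\sum T_j$ with a constant $c<\frac{p-1}2$. None has a constant additive error below $p-1$ for $T_{\max}$.*

*(c) There is no polynomial time approximation scheme for $\sum C_j$. No polynomial time algorithm has a finite ratio for $\sum T_j$, $T_{\max}$ or $\sum U_j$.*

With $p=\tau$, parts (a) and (b) match Theorem 1. Letting $p$ grow shows that, unless $\mathrm{P}=\mathrm{NP}$, the constants $3/2$ and $2$ are best possible for arbitrary rational data.

## 5. Conclusions

Assuming $\mathrm{P}\ne\mathrm{NP}$, the exact algorithms of [1] cannot be extended to unequal release times for completion time sums, flow time, tardiness or the number of tardy jobs. This is so already for $p=2$ with unit speeds and capacities. The method of fixing batches and then matching does extend, and it attains the best constant ratios for total and maximum flow time, for every bound $\tau$ on integer processing times.

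Our reduction uses unstructured processing sets, whose size grows rapidly as $\varepsilon$ decreases. It does not determine the best ratios for inclusive, nested, interval or tree-hierarchical processing sets, or for sets of size two. The best multiplicative ratio for total completion time also remains to be found.
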